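\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\supp}{\operatorname{supp}}

\title{Minima and Critical Points of the Bethe Free Energy Transfer to Any Hypergraph with Two Independent Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

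\begin{document}
\maketitle

\begin{abstract}
Belief Propagation looks for critical points of the Bethe free energy, and one would like to know how these points depend on the shape of the model. Sergeant-Perthuis and Boitel proved that they are preserved when a factor graph, seen as a poset with chains of length at most~1, is retracted onto its core. We show that, if the alphabets are allowed to grow, the core can be replaced by any prescribed connected hypergraph with at least two independent cycles, and the poset may have chains of any length. The correspondence is a homeomorphism of critical sets. It preserves Morse indices, nullities, and local and global minima, and it changes critical values by an explicit increasing function. Strictly positive factor graphs remain strictly positive, while for general posets zero factors must be allowed. The number two is optimal. As a consequence we determine, up to homeomorphism, all sets that occur as the set of global minima of a strictly positive factor graph on a given connected hypergraph.
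\end{abstract}

\section{Introduction}

The fixed points of Belief Propagation on a factor graph are the critical points of the Bethe free energy, and the same holds for Generalized Belief Propagation on a poset of regions \cite{YFW}. A connected factor graph with positive factors and at most one cycle has a single critical point. With more cycles the free energy is no longer convex \cite{WF}, and it is natural to ask which features of the underlying hypergraph or poset constrain its critical points.

Sergeant-Perthuis and Boitel \cite[Theorem 1]{SB} proved that the critical points of a factor graph are in bijection with those of a model on the core of its poset. This reduction has since been applied to chemical reaction networks \cite{MS}. It has two limits: it concerns only posets with chains of length at most 1, and it removes only trees, so the core can be arbitrarily large. Other operations that preserve critical points are the local moves on region graphs of \cite{Welling,WMT}. For binary models, Chertkov, Chernyak and Maximov \cite[Theorem VI.1]{CCM} showed that the Bethe approximation is compatible with contracting edges until a bouquet of loops remains, whereas contracting a loop is only approximate. Thus the reductions to the core and to the bouquet both keep every independent cycle. Concerning the critical sets themselves, Watanabe recently counted the complex fixed points of generic Ising models \cite{W1}, and proved that every Ising model has finitely many \cite[Theorem A]{W2}. The surfaces constructed in \cite{W2} belong to families of models, not to a single model.

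In this article we show that cycles can be removed exactly, until only two are left (Theorem~\ref{main}). For example, every positive factor graph has the same critical points, with the same local structure, as a positive pairwise model on the complete graph on four vertices with one edge deleted. If factors may vanish, the same holds for posets with chains of any length. The price is a growth of the alphabets, which cannot be avoided, so the result is structural and does not give a faster algorithm. We deduce that the sets of global minima are, up to homeomorphism, exactly the nonempty compact unions of connected components of real algebraic sets (Corollary~\ref{universal}).

The proof encodes a model by a polynomial with one matrix argument for each cycle. An argument can be eliminated in exchange for a spectral radius. We write an increasing function of the polynomial as the spectral radius of a single matrix, after which all the original arguments can be merged into one. The delicate point is to keep the factors strictly positive without altering any critical point, however degenerate.

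\section{The Bethe Free Energy and its critical points}

\subsection{Hypergraphs, Factor Graphs, and Posets}

Let $I$ be a finite set of variables, with finite nonempty alphabets $E_i$, and write $E_a=\prod_{i\in a}E_i$ for $a\subseteq I$. A \emph{hypergraph} $\HH=(I,A)$ is given by a nonempty finite family $A$ of nonempty subsets covering $I$, repetitions being allowed. Its incidence graph has vertex set $I\sqcup A$ and an edge $(i,a)$ whenever $i\in a$. We call $\HH$ connected if this graph is connected. The \emph{cycle rank} $\beta(\HH)$ is the number of edges outside a spanning forest.

The incidence graph is the Hasse diagram of a poset $\A(\HH)$. Two such posets are homotopy equivalent only if their cores are isomorphic \cite{Stong}. When connected, they have the same weak homotopy type exactly when their cycle ranks agree \cite{McCord}.

\begin{defn}
A \emph{factor graph} $\F=(\HH,E,f)$ consists of a hypergraph, alphabets, and factors $f_a:E_a\to\R_{\ge0}$ for $a\in A$. It is \emph{positive} if no factor takes the value $0$. A \emph{poset model} $(\A,E,H)$ consists of a nonempty collection $\A$ of subsets of $I$, ordered by inclusion, together with alphabets and Hamiltonians $H_a:E_a\to\R$ for $a\in\A$.
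\end{defn}

The factor graphs of \cite{SB} are the positive ones.

\subsection{Bethe Free Energy}

Let $S$ denote entropy. For a poset model, $\LL(\A)$ is the polytope of families $(Q_a)_{a\in\A}$ of probability distributions on the sets $E_a$ such that $Q_b$ is the marginal of $Q_a$ whenever $b\subseteq a$. The generalized Bethe free energy is
\begin{equation}\label{BTposet}
BT_{\A,H}(Q)=\sum_{a\in\A}c(a)\bigl(\E_{Q_a}[H_a]-S(Q_a)\bigr),
\end{equation}
where the integers $c(a)$ are determined by $\sum_{a\supseteq b}c(a)=1$ for all $b\in\A$.

For a factor graph, $\LL(\F)$ is the polytope of compatible families $(Q_i,Q_a)$ such that $Q_a$ vanishes wherever $f_a$ does. If $d_i$ is the number of hyperedges containing $i$, then
\begin{equation}\label{BTfactor}
BT_\F(Q)=\sum_{a\in A}\E_{Q_a}\Bigl[\ln\frac{Q_a}{f_a}\Bigr]+\sum_{i\in I}(d_i-1)S(Q_i).
\end{equation}
The functions \eqref{BTfactor} with positive factors are exactly the functions \eqref{BTposet} on $\A(\HH)$, since the Hamiltonian of a variable can be absorbed into an adjacent factor.

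We regard each free energy as a smooth function on the relative interior $\LL^\circ$ of its polytope. Critical points and minima always refer to this domain. For a positive factor graph, the global minima over the closed polytope are all interior \cite{YFW}.

\subsection{Equivalent functions}

\begin{defn}
Two smooth functions $F:M\to\R$ and $G:M'\to\R$ are \emph{equivalent}, written $F\sim G$, if $\inf F=\inf G$ and there is a homeomorphism $h:\Crit F\to\Crit G$ with the following property. For each $x\in\Crit F$ there are $n,n'\ge0$ and a local diffeomorphism
\[
(M\times\R^n,(x,0))\longrightarrow(M'\times\R^{n'},(h(x),0))
\]
that pulls $G+|\cdot|^2$ back to $F+|\cdot|^2$.
\end{defn}

This is an equivalence relation. The map $h$ preserves critical values, the numbers of negative and of zero eigenvalues of the Hessian (the Morse index and the nullity), local minima, and global minima.

\begin{lem}\label{partial}
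Let $F$ be smooth on $M\times U$. Suppose that each function $F(x,\cdot)$ has exactly one critical point, which is a nondegenerate global minimum. Then $F\sim\min_uF(\cdot,u)$.
\end{lem}

\begin{proof}
The minimizer $u(x)$ is smooth by the implicit function theorem, and $\Crit F$ is its graph over the critical set of $\min_uF$. By the Morse lemma with parameters, $F=\min_uF+|u'|^2$ in suitable local coordinates $(x,u')$.
\end{proof}

Let $\tau$ be an increasing diffeomorphism of $\R$. Applying the lemma to $\tau(F+|u|^2)$ shows that $F\sim G$ implies $\tau\circ F\sim\tau\circ G$.

\section{Background on nonnegative matrices}

A vector or matrix is \emph{positive} if all its entries are. A nonnegative square matrix $K$ is \emph{irreducible} if $K+\dots+K^m$ is positive for some $m$, and \emph{primitive} if some $K^m$ with $m\ge1$ is positive. We write $\rho(K)$ for the spectral radius and $\langle K,X\rangle=\sum_{u,v}K(u,v)X(u,v)$. For $\delta>0$ the matrix $P_\delta=\Id+\delta\one\one^\top$ is positive and invertible, and $P_\delta^{-1}$ keeps a given positive vector positive when $\delta$ is small.

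\subsection{The spectral radius as a critical value}

For a positive probability distribution $p$ on a finite set $E$ and for $s\in\R^E/\R\one$, set
\begin{equation}\label{X}
X(p,s)(u,v)=p(u)\,e^{s(v)-s(u)}.
\end{equation}
This is a positive matrix of trace $1$. The next lemma is a form of the variational formula of \cite{DV,FK}.

\begin{lem}\label{perron}
Let $K$ be irreducible, with right and left Perron vectors $x,y$ normalized by $y^\top x=1$. The function $(p,s)\mapsto\langle K,X(p,s)\rangle$ has exactly one critical point, given by $X(p,s)=yx^\top$. It is nondegenerate, and its value is
\[
\rho(K)=\max_p\min_s\langle K,X(p,s)\rangle.
\]
If $K$ ranges over positive matrices whose entries have bounded ratios, this point stays in a compact set.
\end{lem}

\begin{proof}
The derivative in $p$ vanishes exactly when $e^{-s}Ke^s$ is a constant vector, that is, when $e^s\propto x$. The derivative in $s$ then vanishes exactly when $pe^{-s}\propto y$.

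The $pp$ block of the Hessian is zero, so it suffices to show that the square $ps$ block is injective. It maps $\sigma$ to $\rho(K)(\Pi\sigma-\sigma)$ modulo constants, where $\Pi(u,v)=K(u,v)x(v)/(\rho(K)x(u))$ is an irreducible stochastic matrix. If $\Pi\sigma-\sigma$ is constant, averaging against the stationary law shows that it is zero. Hence $\sigma$ is constant.

Taking $e^s=x$ gives the value $\rho(K)$ for every $p$. For the critical $p$ this is the minimum over $s$, by convexity. Finally, the ratios of the entries of $x$, and of $y$, are at most $\max K/\min K$.
\end{proof}

\subsection{Lifting primitive matrices to positive matrices}

The proof of the next lemma uses an invariant polyhedral cone, as in the theory of positive realization \cite{OMK}.

\begin{lem}\label{lift}
Let $K_1,\dots,K_r$ be primitive matrices with the same support. There are positive matrices $\widetilde K_1,\dots,\widetilde K_r$ of a common size such that $\rho(\sum_ey_e\widetilde K_e)=\rho(\sum_ey_eK_e)$ for every positive $y\in\R^r$.
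\end{lem}

\begin{proof}
Choose $m\ge1$ such that all products of at least $m$ of the $K_e$ are positive. Let $\mathcal S$ consist of the matrices $K_e$ and $K_e\pm\delta\,\mathbf e_u\mathbf e_v^\top$, where the $\mathbf e_u$ are the basis vectors. For small $\delta$, all products of $m,\dots,2m-1$ elements of $\mathcal S$ are positive, and hence so are all longer products.

Let $R$ be the matrix formed by the columns of all products of fewer than $m$ elements of $\mathcal S$, including $\Id$. Let $C$ be the cone generated by these columns. An element of $\mathcal S$ maps a column $z$ of $R$ to another column or to a positive vector, hence into $C$. Since $K_1^mz>0$, some coordinate $z(v)$ is nonzero. Then $K_ez\pm\delta z(v)\mathbf e_u\in C$ for all $u$, so $K_ez$ is interior to $C$. An interior point is a combination of the generators with all coefficients positive. Thus $K_eR=R\widetilde K_e$ with $\widetilde K_e$ positive.

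Let $w$ be the left Perron vector of $K=\sum y_eK_e$. The vector $w^\top R=\rho(K)^{-m}w^\top K^mR$ is positive, and it is a left eigenvector of $\sum y_e\widetilde K_e$ with eigenvalue $\rho(K)$. So this eigenvalue is the spectral radius.
\end{proof}

\section{Minima and Critical Points in terms of loop polynomials}

\begin{defn}
A \emph{loop polynomial} with $k$ loops is a function
\[
W(X_1,\dots,X_k)=\sum_{u,v\in E_1\times\dots\times E_k}T(u,v)\prod_{j=1}^kX_j(u_j,v_j),\qquad T\ge0,
\]
where $X_j$ is a square matrix indexed by a finite set $E_j$. We write $W=\langle\partial_jW,X_j\rangle$, where the matrix $\partial_jW$ depends on the other loops. We call $W$ \emph{positive} if $T>0$, and \emph{admissible} if:
\begin{enumerate}
\item[(A1)] each $\partial_jW$ is irreducible when the matrices $X_i$ are positive;
\item[(A2)] there is a probability $\mu$ with support $\supp T$ under which $u_j$ and $v_j$ have the same law, for each $j$.
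\end{enumerate}
\end{defn}

A sufficient condition for admissibility is that
\begin{equation}\label{star}
\supp T=U\times\textstyle\prod_jE_j\quad\text{for a set $U$ that projects onto every $E_j$.}
\end{equation}
For (A2), take $u$ uniform on $U$ and draw each $v_j$ independently with the law of $u_j$.

Given a function $\Lambda$ of the loops, we write $\Lambda(p,s)$ for its value at $X_j=X(p_j,s_j)$, and set
\[
G_\Lambda(p)=-\ln\min_s\Lambda(p,s).
\]
Let $W$ be admissible. Then $W(p,\cdot)$ is a positive combination of the exponentials of the linear forms $\sum_j(s_j(v_j)-s_j(u_j))$, for $(u,v)\in\supp T$. Let $N_W$ be the common kernel of these forms. Their $\mu$-average is zero, so one of them is positive at any $s\notin N_W$. Hence $W(p,\cdot)$ is invariant under $N_W$, and on a complement of $N_W$ it is proper with positive definite Hessian. In particular $G_W$ is well defined and smooth. If $W$ is positive, then $N_W=0$.

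\subsection{Under the elimination of loops}

\begin{prop}\label{elim}
Let $W(X_1,\dots,X_r,Y)$ be admissible, where $Y$ stands for the remaining loops. Suppose that on positive matrices of trace $1$,
\[
W=\sum_{j=1}^r\langle K_j(Y),X_j\rangle,
\]
with $K_j(Y)$ irreducible and smooth in $Y$. Put $\Lambda(Y)=\sum_j\rho(K_j(Y))$, and let $(q,t)$ be the coordinates \eqref{X} of $Y$. Then $G_W\sim G_\Lambda$. If $N_W=0$, then $\Lambda(q,\cdot)$ is proper with positive definite Hessian.
\end{prop}

\begin{proof}
Let $(p,s)$ be the coordinates of $X_1,\dots,X_r$, and fix $q$. By Lemma~\ref{perron}, $\Lambda$ is smooth and equals $\max_p\min_sW$. By irreducibility, $N_W$ contains no nonzero vector $(s,0)$. We restrict $t$ to a complement of the projection of $N_W$. This changes neither $G_W$ nor $G_\Lambda$, and it makes $W$ proper in $(s,t)$ with positive definite Hessian.

For each $p$, the function $\min_sW$ has the same two properties in $t$. The function $\Lambda$ dominates all these functions and touches one of them at each point, so it has these properties too. Therefore $\Lambda(q,\cdot)$ has a unique critical point, which is nondegenerate.

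Suppose a function has a unique, nondegenerate critical point in one block of variables for every value of the others. Substituting this point gives a bijection on critical points, which preserves nondegeneracy by the Schur complement formula. Eliminating $(p,s)$ from $W$ in this way gives $\Lambda(q,\cdot)$, by Lemma~\ref{perron}. Eliminating $(s,t)$ gives $\Gamma(p)=\min_{s,t}W$. So $\Gamma$ has a unique critical point, nondegenerate and of value $\min_t\Lambda$. As a minimum of affine functions, $\Gamma$ is concave, so this point is its global maximum. Now apply Lemma~\ref{partial} to $G_W=-\ln\Gamma$.
\end{proof}

\begin{cor}\label{swap}
\begin{enumerate}
\item[(a)] Let $W,W'$ be admissible, with the same alphabets except possibly the $j$-th. If $\rho(\partial_jW)=\rho(\partial_jW')$ for all positive values of the other loops, then $G_W\sim G_{W'}$.
\item[(b)] If $W$ is positive, the critical set of $W(p,s)$ is compact and $G_W$ attains its infimum. If moreover $k\le1$, then $G_W$ has exactly one critical point.
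\end{enumerate}
\end{cor}

\begin{proof}
Part (a) and the last claim follow from Proposition~\ref{elim} with $r=1$. In (b), the ratios of the entries of $\partial_jW$ are at most $\max T/\min T$. By Lemma~\ref{perron}, $(p_j,s_j)$ lies in a fixed compact set whenever the derivative of $W$ in $(p_j,s_j)$ vanishes. This gives compactness. It also shows that minimizing $G_W$ successively in $p_1,\dots,p_k$, as the proof of Proposition~\ref{elim} allows, moves any point into a fixed compact set without increasing $G_W$.
\end{proof}

\subsection{From factor graphs to loop polynomials}

Let $\F$ have cycle rank $k$, and let $(i_j,a_j)$, $1\le j\le k$, be the edges outside a spanning forest. In the factor $f_{a_j}$, replace the variable $i_j$ by a new copy $i_j'$. This gives a factor graph $\T$ without cycles. The \emph{cut polynomial} $W$ of $\F$ has coefficients
\begin{equation}\label{cut}
T(u,v)=\sum_{x:\ x_{i_j}=u_j,\ x_{i_j'}=v_j\ \forall j}\ \prod_af_a(x_a),
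\end{equation}
where $x$ ranges over the configurations of $\T$. The next proposition is close to the bouquet reduction of \cite{CCM} and to the max--min formula of \cite{SV}. Its proof linearizes the concave entropy terms, as in \cite{HAK}.

\begin{prop}\label{cutting}
If the cut polynomial $W$ is admissible, then $BT_\F\sim G_W$. If $\F$ is positive, then $W$ is admissible, and $BT_\F\sim G_{W^+}$ for a positive loop polynomial $W^+$ with the same alphabets as $W$.
\end{prop}

\begin{proof}
We use the following standard facts about forests \cite[Chapters 3 and 4]{WJ}. Each $Q\in\LL(\T)$ is the family of marginals of a unique law $\widehat Q$ that factorizes over $\T$, and $BT_\T(Q)=\E_{\widehat Q}[\ln(\widehat Q/\prod f_a)]$. We have $Q\in\LL(\T)^\circ$ exactly when $\widehat Q$ has the same support as $\prod f_a$. On this set $BT_\T$ is the convex conjugate of a log-partition function and has positive definite Hessian.

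The polytope $\LL(\F)$ is the slice of $\LL(\T)$ given by $Q_{i_j}=Q_{i_j'}$ for all $j$. On it, $BT_\F=BT_\T+\sum_jS(Q_{i_j})$. Define
\[
J(Q,p)=BT_\T(Q)-\sum_j\E_{Q_{i_j}}[\ln p_j],\qquad Q\in\LL(\F)^\circ.
\]
Fix $p$, let $s$ minimize $W(p,\cdot)$, and let $\pi$ be the law proportional to $\prod_af_a\prod_jX_j(x_{i_j},x_{i_j'})$. It factorizes over $\T$. The equation $\partial_sW=0$ says that $x_{i_j}$ and $x_{i_j'}$ have the same law under $\pi$. So the slice meets $\LL(\T)^\circ$, and $\LL(\F)^\circ$ is the intersection of the two. On the slice the terms in $s$ cancel, which gives
\begin{equation}\label{KL}
J(Q,p)=\mathrm{KL}(\widehat Q\,\|\,\pi)+G_W(p).
\end{equation}
Lemma~\ref{partial} in the variable $Q$ gives $J\sim G_W$. For fixed $Q$, each $Q_{i_j}$ is positive by (A1). So $J(Q,\cdot)$ has positive definite Hessian and attains its minimum $BT_\F(Q)$ at $p_j=Q_{i_j}$. Hence also $J\sim BT_\F$.

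If $\F$ is positive, \eqref{star} holds with $U=\{u:u_j=u_l\text{ whenever }i_j=i_l\}$. Replace $\partial_jW$ by $P_\delta(\partial_jW)P_\delta^{-1}$, with $\delta$ small. The right factor does not change $\supp T$, and the left factor removes every constraint on $u_j$. So \eqref{star} still holds and Corollary~\ref{swap}(a) applies. Doing this for each $j$ gives $W^+$.
\end{proof}

\begin{rem}\label{core}
Summing out the trees attached to the core does not change \eqref{cut}. So Proposition~\ref{cutting} contains the reduction to the core of \cite{SB}, with unchanged alphabets and with an equivalence in place of a bijection.
\end{rem}

\subsection{From posets to loop polynomials}

\begin{prop}\label{poset}
For every poset model there is an admissible $W$ with $BT_{\A,H}\sim G_W$.
\end{prop}

\begin{proof}
Let $(a_n)$ list each $a$ with $c(a)>0$ exactly $c(a)$ times, and let $(b_j)$ list each $b$ with $c(b)<0$ exactly $|c(b)|$ times. Every maximal element occurs in the first list. Put $\Omega=\prod_nE_{a_n}$ and $\widehat Q=\bigotimes_nQ_{a_n}$. Let $(g_l)$ list the nonzero functions on $\Omega$ of the form
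\[
1[(\omega_n)_b=x]-1[(\omega_{n'})_b=x],\qquad b\in\A,\quad b\subseteq a_n\cap a_{n'},\quad x\in E_b.
\]
The map $Q\mapsto\widehat Q$ identifies $\LL(\A)^\circ$ with the positive product laws under which every $g_l$ has mean zero. The uniform law is one of them. The linear part of \eqref{BTposet} equals $\E_{\widehat Q}[h]$ for a function of the form $h(\omega)=\sum_nh_n(\omega_n)$.

If a nonmaximal element $b$ lies below only one maximal element, downward induction gives $c(b)=0$. So each $b_j$ lies below two distinct maximal elements. Let $u_j(\omega),v_j(\omega)\in E_{b_j}$ be the restrictions of the two corresponding coordinates of $\omega$. With $X_j=X(p_j,s_j)$, $r_l>0$ and $t_l\in\R$, define
\begin{align*}
J(Q,p)&=\E_{\widehat Q}[h]-\sum_nS(Q_{a_n})-\sum_j\E_{Q_{b_j}}[\ln p_j],\\
V(p,r,s,t)&=\sum_{\omega\in\Omega}e^{-h(\omega)}\prod_jX_j\bigl(u_j(\omega),v_j(\omega)\bigr)\prod_lr_l^{|g_l(\omega)|}e^{t_lg_l(\omega)}.
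\end{align*}
The linear forms in $(s,t)$ that occur in the exponents have mean zero under the uniform law. As for admissible polynomials, $\Gamma(p,r)=\min_{s,t}V$ is therefore attained and smooth.

Take $r=\one$ and a minimizing $(s,t)$. The normalized summand of $V$ is a product law $\pi$, and $\partial_tV=0$ says that it comes from a point of $\LL(\A)^\circ$. As in \eqref{KL}, $J(Q,p)=\mathrm{KL}(\widehat Q\,\|\,\pi)-\ln\Gamma(p,\one)$. Lemma~\ref{partial}, applied once in $p$ and once in $Q$, gives
\[
BT_{\A,H}\sim J\sim-\ln\Gamma(\cdot,\one).
\]

Now add a loop $Y_l$ with alphabet $\{0,1\}$ for each $l$. In $V$, replace $r_l^{|g_l|}e^{t_lg_l}$ by $2Y_l(0,1)$, $2Y_l(1,0)$ or $\tr Y_l$, according as $g_l(\omega)$ is $1$, $-1$ or $0$. This defines a loop polynomial $W$. It satisfies (A1), because $(u_j,v_j)$ takes all values and each $g_l$ takes both values $\pm1$. For (A2), draw $\omega$ uniformly and choose a term of each trace uniformly.

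If $q_l$ is the diagonal of $Y_l$, then $2Y_l(0,1)=r_le^{t_l}$ and $2Y_l(1,0)=r_le^{-t_l}$, where $r_l=2\sqrt{q_l(0)q_l(1)}$ and $t_l$ ranges over $\R$. Thus $G_W(p,q)=-\ln\Gamma(p,r(q))$. All the derivatives $\partial\Gamma/\partial r_l$ are positive. So $G_W(p,\cdot)$ has a single critical point, at which every $q_l$ is uniform and $r=\one$, and it is a nondegenerate global minimum. Lemma~\ref{partial} concludes the proof.
\end{proof}

\subsection{From loop polynomials to a prescribed hypergraph}

\begin{prop}\label{realize}
Let $W$ be admissible with $k$ loops, and let $\HH$ be connected with $\beta(\HH)\ge k$. There is a factor graph $\F$ on $\HH$ with $BT_\F\sim G_W$. If $W$ is positive, $\F$ can be chosen positive.
\end{prop}

\begin{proof}
Adding loops with one-letter alphabets, we may assume $k=\beta(\HH)$. Choose a spanning tree, with omitted edges $(i_j,a_j)$. Give every variable the alphabet $\Omega=\supp T$, and write its elements as $\omega=(u(\omega),v(\omega))$. For $\delta\ge0$ and $y\in E_j$, let $R_j(\omega,y)=1[u_j(\omega)=y]+\delta$. Set
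\[
f_a(x_a)=\sum_{\omega\in\Omega}w_a(\omega)\prod_{i:\,(i,a)\text{ in the tree}}P_\delta(\omega,x_i)\prod_{j:\,a_j=a}R_j\bigl(x_{i_j},v_j(\omega)\bigr).
\]
Here $w_a=1$ except for one hyperedge, where $w_a=w$ is a positive function to be chosen.

Let $W'$ be the cut polynomial. Each $\partial_jW'$ has the form $KR_j^\top$, where $K$ is an $\Omega\times E_j$ matrix obtained by leaving out the factor $R_j$. For $j=1,\dots,k$ in turn, replace it by $R_j^\top K$, which has the same spectral radius. The coefficients $T^\delta$ of the final polynomial are linear in $w$ and continuous in $\delta$. For $\delta=0$ the tree forces all the $x_i$ and all the summation indices $\omega$ to coincide, so $T^0=w$ on $\Omega$ and $T^0=0$ elsewhere. By Proposition~\ref{cutting} and Corollary~\ref{swap}(a), it remains to arrange that $T^\delta=T$ and that all the polynomials in this sequence are admissible.

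If $W$ is positive, $w\mapsto T^\delta$ is an endomorphism of $\R^\Omega$ that tends to the identity. So there are $\delta>0$ and $w>0$ with $T^\delta=T$. Then $\F$ is positive, and every polynomial in the sequence satisfies \eqref{star}.

Otherwise take $\delta=0$ and $w=T$. At each stage the monomials come from elements $\omega\in\Omega$ as follows. A loop already treated has the index pair $(u_j(\omega),v_j(\omega))$. Any other loop has a pair $(\omega,\omega_j')$ with $u_j(\omega_j')=v_j(\omega)$. The latter pairs form the line digraph of a strongly connected multigraph, which gives (A1). For (A2), draw $\omega$ from $\mu$, and then draw the $\omega_j'$ independently from $\mu$ conditioned on $u_j(\omega_j')=v_j(\omega)$. Each $\omega_j'$ has law $\mu$, because $u_j$ and $v_j$ have the same law.
\end{proof}

\section{Minima and Critical Points under the reduction to two loops}

A \emph{flower} is a directed graph made of finitely many directed cycles of length at least $2$, its \emph{petals}, which share one vertex and are otherwise disjoint. Label each arc $e$ by a nonzero linear form
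\[
\ell_e(X)=\sum_{j=1}^k\langle K_{e,j},X_j\rangle,\qquad K_{e,j}\ge0.
\]
Solving the eigenvector equation along each petal shows that the spectral radius of the weighted adjacency matrix is the unique $\Lambda(X)>0$ with
\begin{equation}\label{flower}
\sum_{\text{petals }\gamma}\Lambda^{-|\gamma|}\prod_{e\in\gamma}\ell_e(X)=1.
\end{equation}
Such graphs, like the exchange of $KR$ for $RK$ used above, are standard tools of symbolic dynamics \cite{LM}.

Let $Y$ be a matrix indexed by the vertices of the flower, and $Z$ a matrix indexed by $\prod_jE_j$. Define a polynomial with two loops by
\begin{equation}\label{B}
B(Z,Y)=\sum_eY(e)\langle K_e,Z\rangle,\qquad K_e=\sum_j\Id\otimes\dots\otimes K_{e,j}\otimes\dots\otimes\Id.
\end{equation}

\begin{lem}\label{merge}
Suppose that each $\sum_eK_{e,j}$ is irreducible. Suppose also that there is a probability with support $\{(e,j,u,v):K_{e,j}(u,v)>0\}$ under which the two ends of $e$ have the same law and, given $j$, so do $u$ and $v$. Then $B$ is admissible and $G_\Lambda\sim G_B$.

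These hypotheses hold if all the $K_{e,j}$ are positive. In that case $\Lambda(p,\cdot)$ is proper with positive definite Hessian.
\end{lem}

\begin{proof}
Consider the loop polynomial
\[
B'(X_1,\dots,X_k,Y)=\sum_{e,j}Y(e)\langle K_{e,j},X_j\rangle\prod_{i\ne j}\tr X_i.
\]
Both $B$ and $B'$ satisfy (A1). For (A2), draw $(e,j,u,v)$, and for each $i\neq j$ give both indices in $E_i$ a common, independent, uniform value.

We apply Proposition~\ref{elim} three times. Eliminating $Y$ from $B'$ gives $\Lambda$. Eliminating $X_1,\dots,X_k$ from $B'$ gives $\sum_j\rho(\sum_eY(e)K_{e,j})$. Eliminating $Z$ from $B$ gives this same function of $Y$, because the tensor product of the Perron vectors of the matrices $\sum_eY(e)K_{e,j}$ is a positive eigenvector of $\sum_eY(e)K_e$. Hence $G_\Lambda\sim G_{B'}\sim G_B$.

If all the $K_{e,j}$ are positive, draw $e,j,u,v$ uniformly. Moreover $N_{B'}=0$. Indeed, for an element of $N_{B'}$, the terms with $u=v$ force the component along $Y$ to be constant, and the other terms then force each $s_j$ to be constant.
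\end{proof}

\subsection{When zero coefficients are allowed}

\begin{prop}\label{two}
If $W$ is admissible with $k\ge2$ loops, there is an admissible $B$ with two loops such that $G_W\sim k\,G_B$.
\end{prop}

\begin{proof}
Take one petal of length $k$ for each $(u,v)\in\supp T$, and label its $j$-th arc by $T(u,v)^{1/k}X_j(u_j,v_j)$. By \eqref{flower}, $\Lambda^k=W$. The matrix $\sum_eK_{e,j}$ has the same support as $\partial_jW$. Drawing a petal from $\mu$ and then one of its arcs uniformly gives the probability required in Lemma~\ref{merge}.
\end{proof}

\subsection{When the coefficients must stay positive}

Replacing the zero coefficients of $B$ by small positive numbers could change its critical set. We instead perturb $W$ by terms that vanish to second order at its critical points.

\begin{lem}\label{redundant}
For every positive $W_0$ with $k\ge1$ loops there are a positive $W$ with $k$ loops, positive matrices $C_j$, and a smooth vector field $\xi$ in the variables $(p,s)$, such that $G_W\sim G_{W_0}$ and the linear form $\ell=\frac1k\sum_j\langle C_j,X_j\rangle$ satisfies
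\begin{equation}\label{ideal}
\ell-1=dW(\xi).
\end{equation}
\end{lem}

\begin{proof}
Fix $j$ and let $P=P_\delta$ act on $\R^{E_j}$. Let $L$ have columns $P(a,b)P\mathbf e_a$ and let $R$ have rows $\mathbf e_b^\top P$, both indexed by $(a,b)\in E_j^2$. These matrices are positive. For a diagonal matrix $D$ with entries $d_{ab}$,
\[
LDR=P\,\bigl(P(a,b)d_{ab}\bigr)_{a,b}\,P.
\]
In particular $LR=P^3$, and some diagonal $D$ satisfies $LDR=L\one\one^\top R$. For small $\eta>0$, the matrix $C_j=\Id+\eta(\one\one^\top-D)$ is positive and satisfies $LC_jR=LR$.

Replace $\partial_jW_0$ by $RP^{-3}(\partial_jW_0)L$. This preserves the spectral radius, and the coefficients remain positive if $\delta$ is small. Do this for each $j$ and call the result $W$. By Corollary~\ref{swap}(a), $G_W\sim G_{W_0}$.

The Perron vectors of $\partial_jW$ have the form $x=Rx'$ and $y^\top=y'^\top L$, so $y^\top C_jx=y^\top x$. By Lemma~\ref{perron}, $\langle C_j,X_j\rangle-1$ vanishes wherever the gradient of $W$ in $(p_j,s_j)$ vanishes. By the same lemma, this gradient is a submersion at its zeros. Hadamard's lemma and a partition of unity express $\langle C_j,X_j\rangle-1$ as a smooth combination of its components. Averaging over $j$ gives \eqref{ideal}.
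\end{proof}

\begin{prop}\label{twopos}
If $W$ is positive with $k\ge2$ loops, there is a positive $\widetilde B$ with two loops such that
\[
G_W\sim\tau_k\circ G_{\widetilde B},\qquad\text{where }\tau_k(y)=ky+\ln(1+e^y).
\]
\end{prop}

\begin{proof}
We may assume \eqref{ideal}. For $m\in\{k,k+1\}$ let $\psi_m(\ell)=\ell^m-m\ell+m-1$. This polynomial is nonnegative for $\ell>0$ and divisible by $(\ell-1)^2$. For $\varepsilon\ge0$, define a smooth function $\Lambda_\varepsilon(p,s)>0$ by
\begin{equation}\label{Lambda}
\sum_{m\in\{k,k+1\}}\bigl(W+\varepsilon\psi_m(\ell)\bigr)\Lambda_\varepsilon^{-m}=1.
\end{equation}
Since $1/W=\Lambda_0^{-k}+\Lambda_0^{-k-1}$, we have $G_W=\tau_k\circ G_{\Lambda_0}$. It suffices to prove that $G_{\Lambda_\varepsilon}\sim G_{\widetilde B}$ and $G_{\Lambda_\varepsilon}\sim G_{\Lambda_0}$ for a small $\varepsilon>0$.

\medskip\noindent
\underline{First part: $G_{\Lambda_\varepsilon}$ comes from a positive polynomial with two loops.}

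\smallskip
Let $\varepsilon>0$ be small. On matrices of trace $1$, the function $W-\varepsilon m\ell+\varepsilon(m-1)$ agrees with a positive loop polynomial, obtained by inserting traces. Multiply it by $(\tr X_1)^{m-k}$ and add $\varepsilon\ell^m$. This writes $W+\varepsilon\psi_m(\ell)$ as a form of degree $m$ in the vector $z$ of all entries of $X_1,\dots,X_k$, in which every monomial has a positive coefficient. For small $\delta$ the same is true in the coordinates $P_\delta z$. So $W+\varepsilon\psi_m(\ell)$ is a sum of products of $m$ linear forms with positive coefficients.

Take one petal for each of these products, for both values of $m$. Then \eqref{flower} is \eqref{Lambda}, and all the $K_{e,j}$ are positive. By Lemma~\ref{merge}, $G_{\Lambda_\varepsilon}\sim G_B$, and $\Lambda_\varepsilon(p,\cdot)$ is proper with positive definite Hessian.

The matrices $K_e$ in \eqref{B} are primitive and have the same support. Replace them by the positive matrices $\widetilde K_e$ of Lemma~\ref{lift}. The new polynomial is admissible, with $\mu$ uniform. It can be written as $\sum_{u,v}Z(u,v)\langle M_{uv},Y\rangle$, where the support of each $M_{uv}$ is the set of arcs of the flower. These matrices are primitive, because there are petals of the coprime lengths $k$ and $k+1$. Applying Lemma~\ref{lift} to them gives a positive polynomial $\widetilde B$. By Corollary~\ref{swap}(a), used twice, $G_B\sim G_{\widetilde B}$.

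\medskip\noindent
\underline{Second part: the critical set does not depend on $\varepsilon$.}

\smallskip
Differentiating \eqref{Lambda}, with $d$ the differential in $(p,s)$, gives
\begin{equation}\label{dLambda}
d\Lambda_\varepsilon=\theta\,(dW+\varepsilon\kappa\,d\ell),\qquad\partial_\varepsilon\Lambda_\varepsilon=(\ell-1)^2\nu.
\end{equation}
Here $\theta>0$ and $\nu$ are smooth in $(\varepsilon,p,s)$, and $\kappa$ is a convex combination of $\psi_k'(\ell)$ and $\psi_{k+1}'(\ell)$ with smooth weights. Thus $\kappa\ge-(k+1)$, and $\kappa=(\ell-1)\kappa_1$ with $\kappa_1$ smooth.

At a critical point of $\Lambda_\varepsilon$, each $(p_j,s_j)$ is the critical point of Lemma~\ref{perron} for the matrix $\partial_jW+(\varepsilon\kappa/k)C_j$, provided this matrix is positive. The entries of $\partial_jW$ lie between $\sigma\min T$ and $\sigma\max T$, where $\sigma\ge1$ is the product of the entry sums of the other $X_i$. Take $\varepsilon$ so small that $2\varepsilon\max C_j\le\frac12\min T$ for all $j$. If $\kappa<0$, the entries of the matrix lie between $\frac12\sigma\min T$ and $\sigma\max T$. If $\kappa\ge0$, we have added a nonnegative multiple of a fixed positive matrix. In both cases the entries are positive, with uniformly bounded ratios. So the critical points of all these $\Lambda_\varepsilon$ lie in one compact set $\mathcal K$.

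By \eqref{ideal} and \eqref{dLambda},
\[
d\Lambda_\varepsilon(\xi)=(\ell-1)\,\theta\,\bigl(1+\varepsilon\kappa_1\,d\ell(\xi)\bigr).
\]
Fix $\varepsilon_0>0$ small enough for all of the above, and such that the last factor is positive on a compact neighborhood of $\mathcal K$ for $0\le\varepsilon\le\varepsilon_0$. On this neighborhood,
\begin{equation}\label{ideal2}
\ell-1=d\Lambda_\varepsilon(\xi_\varepsilon)
\end{equation}
for a smooth family of vector fields $\xi_\varepsilon$. By \eqref{ideal} and \eqref{ideal2}, $\ell=1$ at every critical point of $W$ or of $\Lambda_\varepsilon$. At such a point $\kappa=0$, so $d\Lambda_\varepsilon=\theta\,dW$. Hence $\Crit\Lambda_\varepsilon=\Crit W$ for $0\le\varepsilon\le\varepsilon_0$.

\medskip\noindent
\underline{Third part: the local structure does not depend on $\varepsilon$.}

\smallskip
We use the path method of Moser \cite{Moser}, as is classical for perturbations in the square of the Jacobian ideal \cite{Tougeron}. For $0\le\varepsilon\le\varepsilon_0$, the function $\Lambda_\varepsilon(p,\cdot)$ has a unique critical point $s_\varepsilon(p)$, which is a nondegenerate global minimum. For $\varepsilon>0$ this is given by the first part, and for $\varepsilon=0$ it is inherited from $W$. So $s_\varepsilon(p)$ and $\Gamma_\varepsilon(p)=\Lambda_\varepsilon(p,s_\varepsilon(p))$ are smooth in $(\varepsilon,p)$. By the second part, all the $\Gamma_\varepsilon$ have the same critical points, and at such a point $p_0$ the value $s_\varepsilon(p_0)$ does not depend on $\varepsilon$.

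Evaluate \eqref{dLambda} and \eqref{ideal2} at $(p,s_\varepsilon(p))$, for $p$ near $p_0$. The derivative in $s$ vanishes there, so
\[
\partial_\varepsilon\Gamma_\varepsilon+d\Gamma_\varepsilon(\zeta_\varepsilon)=0,\qquad\zeta_\varepsilon=-(\ell-1)\,\nu\,\xi_\varepsilon^p,
\]
where $\xi^p_\varepsilon$ is the $p$-component of $\xi_\varepsilon$. The field $\zeta_\varepsilon$ vanishes at $p_0$. Its flow $\Phi_\varepsilon$ is therefore defined near $p_0$ up to time $\varepsilon_0$, fixes $p_0$, and satisfies $\Gamma_\varepsilon\circ\Phi_\varepsilon=\Gamma_0$.

Finally, $G_{\Lambda_0}$ and $G_{\Lambda_{\varepsilon_0}}$ attain their infima, by Corollary~\ref{swap}(b) applied to $W$ and to $\widetilde B$. They have the same critical values, so the infima agree. Thus $G_{\Lambda_0}\sim G_{\Lambda_{\varepsilon_0}}$.
\end{proof}

\section{The main result: minima and critical points on a prescribed hypergraph}

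\begin{thm}\label{main}
Let $\HH'$ be any connected hypergraph.
\begin{enumerate}
\item Let $\F$ be a positive factor graph of cycle rank $\beta\le\beta(\HH')$. There is a positive factor graph $\F'$ on $\HH'$ with $BT_\F\sim BT_{\F'}$.
\item Let $\F$ be a positive factor graph of cycle rank $\beta>\beta(\HH')\ge2$. There is a positive factor graph $\F'$ on $\HH'$ with
\[
BT_\F\sim\beta\,BT_{\F'}+\ln\bigl(1+e^{BT_{\F'}}\bigr).
\]
\item Let $(\A,E,H)$ be a poset model, with chains of any length, and suppose $\beta(\HH')\ge2$. There are a factor graph $\F'$ on $\HH'$ and a positive integer $k$ with $BT_{\A,H}\sim k\,BT_{\F'}$.
\end{enumerate}
In each case the critical set of the original free energy is homeomorphic to that of $BT_{\F'}$, by a map that preserves Morse indices, nullities, local minima, global minima, and the order of the critical values.
\end{thm}

\begin{proof}
In parts 1 and 2, Proposition~\ref{cutting} gives a positive $W$ with $\beta$ loops and $BT_\F\sim G_W$. For part 1, apply Proposition~\ref{realize} to $W$. For part 2, apply it to the polynomial $\widetilde B$ of Proposition~\ref{twopos}.

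In part 3, Proposition~\ref{poset} gives an admissible $W$ with $BT_{\A,H}\sim G_W$. After adding loops with one-letter alphabets, it has $k\ge2$ loops. Apply Proposition~\ref{two} and then Proposition~\ref{realize}.

The last statement holds because the listed data are preserved by equivalence and by composition with an increasing diffeomorphism.
\end{proof}

Part 1 applies in particular to any $\HH'$ with the weak homotopy type of the hypergraph of $\F$. Parts 2 and 3 change the homotopy type altogether. The following consequence is in the spirit of Datta's universality theorem for Nash equilibria \cite{Datta}.

\begin{cor}\label{universal}
Let $\HH$ be a connected hypergraph. If $\beta(\HH)\le1$, every positive factor graph on $\HH$ has a single critical point. If $\beta(\HH)\ge2$, the following are equivalent for a topological space $\mathcal Z$.
\begin{enumerate}
\item[(i)] $\mathcal Z$ is homeomorphic to the set of global minima of $BT_\F$ for a positive factor graph $\F$ on $\HH$.
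\item[(ii)] $\mathcal Z$ is homeomorphic to a nonempty compact union of connected components of a real algebraic set.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement is classical, and also follows from Proposition~\ref{cutting} and Corollary~\ref{swap}(b).

Assume (i), and choose a positive $W$ with $BT_\F\sim G_W$. The global minima of $G_W$ correspond homeomorphically to the critical points of $W(p,s)$ of value $e^{-\min G_W}$. This set is nonempty and compact by Corollary~\ref{swap}(b). In the coordinates $p_j$ and $x_j=e^{s_j}/\sum_ue^{s_j(u)}$, the function $W$ is a Laurent polynomial. So the set is the intersection of an algebraic set with the open set $\{p,x>0\}$. It is therefore open and closed in that algebraic set, which gives (ii).

Assume (ii). After rescaling, $\mathcal Z\subset(0,1)^{d-1}$ is a union of components of the zero set of a polynomial $\varphi_0$. The other zeros in $[0,1]^{d-1}$ form a compact set disjoint from $\mathcal Z$. By the Weierstrass theorem, some polynomial $\chi$ takes values in $(0,1)$ on $\mathcal Z$ and exceeds $1$ at these other zeros. The zeros of $\varphi=\varphi_0^2+(t_d-\chi)^2$ in $[0,1]^d$ then form a copy $\mathcal Z'$ of $\mathcal Z$ inside the open cube. Choose $z\in\mathcal Z'$, and $\eta>0$ with $\eta\varphi<1$ on the cube. The polynomial map
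\[
g(t)=t+\eta\,\varphi(t)\,(z-t)
\]
sends $[0,1]^d$ into $(0,1)^d$, and its set of fixed points in the cube is $\mathcal Z'$.

For $u=(u_{i,r})\in\{0,1\}^{d\times D}$, put $n_i=\sum_ru_{i,r}$. Define $\widehat g(u)$ by replacing each power $t_i^m$ in the monomials of $g$ by $\binom{n_i}{m}/\binom Dm$. If the $u_{i,r}$ are independent with means $t_i$, then $\E[\widehat g(u)]=g(t)$. Also $\widehat g(u)=g(n/D)+O(1/D)$ uniformly, so $\widehat g$ takes values in $(0,1)^d$ for large $D$. Let $W$ be the positive polynomial with $dD$ binary loops and coefficients
\[
T(u,v)=\prod_{i,r}\widehat g_i(u)^{v_{i,r}}\bigl(1-\widehat g_i(u)\bigr)^{1-v_{i,r}}.
\]
Since $\sum_vT(u,v)=1$, we have $W(p,0)=1$, and so $G_W\ge0$. By convexity in $s$, equality holds at $p$ exactly when $\partial_sW(p,0)=0$. This means that $p_{i,r}(1)=\E_{\otimes p}[\widehat g_i(u)]$ for all $i,r$. The right side does not depend on $r$, so the solutions are given by $p_{i,r}(1)=t_i$ with $g(t)=t$. Thus the set of global minima of $G_W$ is homeomorphic to $\mathcal Z$. Propositions~\ref{twopos} and~\ref{realize} give (i).
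\end{proof}

In particular every closed connected smooth manifold occurs, by Nash's theorem \cite{Nash}. So the finiteness theorem of \cite{W2} does not extend to pairwise models with arbitrary alphabets.

\begin{rem}
The restrictions in Theorem~\ref{main} are necessary.

\emph{Two cycles are needed.} On a connected hypergraph with at most one cycle the Bethe free energy is convex \cite{WF}, so its critical set is convex. This remains true with zero factors, which restrict the free energy to a face. By Corollary~\ref{universal}, other models have exactly two global minima.

\emph{Zero factors are needed in part 3.} Let $\A=\{\{0,1\},\{0,2\},\{0,1,2,3\},\{0,1,2,4\}\}$, where $E_0$ has two letters and the other alphabets have one. The entropy terms cancel, so $BT_{\A,H}$ is affine, and for suitable $H$ it has no critical point. A positive factor graph always has one.

\emph{The alphabets must grow.} For a fixed hypergraph and fixed alphabets, the critical sets are semialgebraic of bounded complexity, so they have a bounded number of components. Corollary~\ref{universal} provides models with any finite positive number of global minima.

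\emph{The core cannot serve as the target for longer chains.} Take a positive pairwise model on a simple graph with several critical points, and add $\varnothing$ to its poset. The free energy changes only by a constant. The new poset has chains of length at most $2$ and a least element, so its core is a point, and a model on a point has a single critical point.
\end{rem}

\begin{thebibliography}{99}

\bibitem{CCM} M. Chertkov, V. Chernyak, and Y. Maximov. Gauges, loops, and polynomials for partition functions of graphical models. arXiv:1811.04713, 2018.

\bibitem{Datta} R. S. Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.} 28, 2003.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. \emph{Proc. Natl. Acad. Sci. USA} 72, 1975.

\bibitem{FK} S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. \emph{Duke Math. J.} 42, 1975.

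\bibitem{HAK} T. Heskes, K. Albers, and H. Kappen. Approximate inference and constrained optimization. In \emph{Uncertainty in Artificial Intelligence}, 2003.

\bibitem{LM} D. Lind and B. Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.

\bibitem{McCord} M. C. McCord. Singular homology groups and homotopy groups of finite topological spaces. \emph{Duke Math. J.} 33, 1966.

\bibitem{MS} M. Montes and G. Sergeant-Perthuis. Reduction of probabilistic chemical reaction networks. arXiv:2606.27737, 2026.

\bibitem{Moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.

\bibitem{Nash} J. Nash. Real algebraic manifolds. \emph{Ann. of Math.} 56, 1952.

\bibitem{OMK} Y. Ohta, H. Maeda, and S. Kodama. Reachability, observability, and realizability of continuous-time positive systems. \emph{SIAM J. Control Optim.} 22, 1984.

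\bibitem{SB} G. Sergeant-Perthuis and L. Boitel. Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv preprint, October 2025.

\bibitem{Stong} R. E. Stong. Finite topological spaces. \emph{Trans. Amer. Math. Soc.} 123, 1966.

\bibitem{SV} D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\bibitem{Tougeron} J.-C. Tougeron. Id\'eaux de fonctions diff\'erentiables I. \emph{Ann. Inst. Fourier} 18, 1968.

\bibitem{WJ} M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.} 1, 2008.

\bibitem{W1} Y. Watanabe. Counting the fixed points of binary belief propagation: generic degree, syzygies, and real solutions. arXiv:2610.36964, 2026.

\bibitem{W2} Y. Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

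\bibitem{WF} Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605, 2011.

\bibitem{Welling} M. Welling. On the choice of regions for generalized belief propagation. In \emph{Uncertainty in Artificial Intelligence}, 2004.

\bibitem{WMT} M. Welling, T. P. Minka, and Y. W. Teh. Structured region graphs: morphing EP into GBP. In \emph{Uncertainty in Artificial Intelligence}, 2005.

\bibitem{YFW} J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\end{thebibliography}

\end{document}
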